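\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Limits of Stable Black-Box Sampling\\ from Graph Flow Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability of a flow model for graph signals is governed by the one-sided Lipschitz constant of its vector field, a Graph Neural Network (GNN). The guarantees stated for its numerical samplers are instead exponential in the full Lipschitz constant $M$. We determine how much of this gap a better sampler can close. We consider fields that are Lipschitz in time and whose one-sided constant and root-mean-square speed per node are at most one, and samplers that access the field through $K$ evaluations. Our main result is a lower bound for all accurate samplers of this kind, including adaptive and randomized ones. For $M\le K\le cM^2$, on sufficiently large graphs and for a worst-case GNN, the sampler amplifies the effect of a graph perturbation by $c\exp(cM^2/K)$ in Wasserstein distance, with the nodes aligned. The extragradient method attains this order of the exponent once $K\ge CM$. Hence order $M^2$ evaluations are necessary and sufficient for bounded amplification at all graph sizes. In contrast, we give a sampler with injected Gaussian noise that has bounded amplification on $N$ nodes using only $\mc O(M\log(MN))$ evaluations.
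\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{low} models produce samples by integrating a learned vector field from a Gaussian seed \cite{lipman}. When the data live on the nodes of a network, as brain activity or traffic measurements do, the field is naturally a Graph Neural Network (GNN). Any error in the graph then enters at every evaluation of the field. Building on the stability theory of GNNs \cite{gama}, Schmidt and Mateos \cite{sm} bounded the resulting change of the generated distribution, both for the exact flow and for the Euler and Heun samplers. This paper asks how far the bounds for samplers can be improved.\vspace{2pt}

\noindent\textbf{One-sided constants and discretization.} The exact flow amplifies a perturbation of the field by at most $(e^m-1)/m$, where $m$ is the \emph{one-sided} Lipschitz constant \cite[Cor.~1]{sm}. Fast rotations and fast contractions do not contribute to $m$, so it can be far smaller than the Lipschitz constant $M$. Later work exploits this by designing graph filters whose one-sided constant is zero \cite{sm2,sm3}. Those guarantees are for continuous time. The factors obtained for samplers in \cite[Cor.~3]{sm} tend to $(e^M-1)/M$ as the step size vanishes. Only samplers can be run, so one would like to know how many GNN evaluations it takes to recover the stability of the flow.\vspace{2pt}

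\noindent\textbf{Contributions in context.} It is classical that implicit Runge--Kutta methods can inherit one-sided Lipschitz bounds, while explicit ones need step size restrictions \cite{hw,dj,sz}. These results concern fixed formulas and the distance between two trajectories. An implicit step must moreover be solved iteratively, and the resulting error does not shrink with the perturbation. Closely related work in optimization shows that accelerated gradient descent can be exponentially unstable \cite{ak}, and obtains reproducibility by solving regularized subproblems to a precision matched to the perturbation \cite{zykh}. For flow matching, instabilities of the Euler sampler are studied in \cite{rautela,zhou}. Wasserstein--Lipschitz randomized algorithms have been studied for combinatorial problems \cite{ky}. To our knowledge, no earlier result limits the distributional stability of \emph{all} samplers with a given evaluation budget.

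We prove such a limit for the fields of Definition~\ref{def:field}, which have $m=1$ and at most unit speed per node. For $M\le K\le cM^2$ and large enough graphs, every accurate black-box sampler with $K$ evaluations amplifies some perturbation by $c\exp(cM^2/K)$. Adaptive steps, finite-difference Jacobians, rounding and injected noise are all allowed. We complement this with two upper bounds: (i) the extragradient method attains $C\exp(CM^2/K)$ at every graph size when $K\ge CM$; and (ii) on $N$ nodes, a noisy fixed-point sampler attains a constant with $\mc O(M\log(MN))$ evaluations, however small the perturbation is. Thus the cost of stable sampling depends on the size of the graph, although the amplification by the flow itself does not.

Several tools in the lower bound are borrowed. Hiding a hard instance in a random subspace is standard in oracle complexity \cite{ny,ws}. Hiding a low-rank term behind a Gaussian matrix comes from \cite{ser}, the conditioning argument from \cite{bm}, and random slabs from \cite{lsh}. Restricting a multi-affine polynomial to the diagonal and applying Bernstein's inequality follows the polynomial method \cite{paturi}. What we add is a multiscale field that records the sampler's computation, and a gluing argument that requires no continuity of the sampler.\vspace{2pt}

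\noindent\textbf{Paper outline.} Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:upper} presents the two samplers, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:impl} draws the consequences for sampler design, and Section~\ref{sec:concl} lists what remains open. The appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\x\|_{L^2}=(\E\|\x\|^2)^{1/2}$, and $W_2$ for the 2-Wasserstein distance. The letters $c,C$ denote positive absolute constants in the main text.

\subsection{Graph Flow Models}

A graph on $N\ge2$ nodes is represented by a symmetric graph shift operator (GSO) $\bS\in\R^{N\times N}$. A GNN is a composition of layers
\begin{equation}\label{eq:gnn}
\mb X_\ell=\sigma\Big(\sum_{p=0}^{P-1}\bS^p\mb X_{\ell-1}\boldsymbol\Theta_{\ell p}\Big),
\end{equation}
where $\sigma$ is pointwise and 1-Lipschitz. We omit $\sigma$ in the output layer. Feeding the GNN with $g(\x,t)=[\x,\mb 1\,\mb{emb}(t)^\top]$ gives a field $u_t^{\bth}(\x;\bS)$. The model generates $\x(1)$, where
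\begin{equation}\label{eq:ode}
\dot\x(t)=u^{\bth}_t(\x(t);\bS),\qquad \x(0)=\x_0\sim\mc N(\mb 0,\mb I).
\end{equation}

\subsection{Stability of the Continuous and Discrete Flows}

A relative perturbation of size $\varepsilon$ replaces $\bS$ by $\tilde\bS=\bS+\frac12(\mb E\bS+\bS\mb E)$, where $\mb E$ is symmetric and $\|\mb E\|\le\varepsilon$. We assume that the nodes of the two graphs have been aligned. The bounds of \cite{sm} are stated with a minimum over permutations, but they are proved for this aligned distance, and it is the one we study. Write $u=u^{\bth}(\cdot;\bS)$ and $\tilde u=u^{\bth}(\cdot;\tilde\bS)$. The graph enters the analysis of \cite{sm} through the estimate
\begin{equation}\label{eq:vf}
\|\tilde u_t(\x)-u_t(\x)\|\le(\Gamma\varepsilon+\mc O(\varepsilon^2))\|g(\x,t)\|_F,
\end{equation}
where $\Gamma$ is the stability constant of the GNN. This field error is multiplied by $(e^m-1)/m$ in the bound for the flow, and by $((1+M/K)^K-1)/M$ in the bound for $K$ Euler steps. It is the latter factor that we optimize.

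\subsection{Objective and Scope}

\begin{definition}[Admissible field]\label{def:field}
Let $M\ge1$ and $0\le m\le M$. A field is $(M,m)$-regular if $\|u_t(\mb 0)\|\le M\sqrt N$ and
\begin{align*}
\|u_t(\x)-u_s(\y)\|&\le M(\|\x-\y\|+\sqrt N|t-s|),\\
\langle u_t(\x)-u_t(\y),\x-\y\rangle&\le m\|\x-\y\|^2,
\end{align*}
for all $\x,\y\in\R^N$ and $s,t\in[0,1]$. It is admissible if it is $(M,1)$-regular and the solution of \eqref{eq:ode} satisfies $\E\|\dot\x(t)\|^2\le N$ for all $t$.
\end{definition}

The speed condition fixes the natural scale. By Jensen's inequality, the target field of straight-path flow matching has mean squared speed $\mc O(N)$ whenever the data have bounded power per node.

\begin{definition}[Black-box sampler]
A $K$-query sampler receives the GSO, the seed $\x_0$ and independent random numbers. It evaluates the field on the given graph at up to $K$ pairs $(\z,t)$, and returns a vector in $\R^N$. Each query and the output are arbitrary Borel functions of its inputs and the earlier answers. It has no other access to $\bth$.
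\end{definition}

Let $\pi$ and $\tilde\pi$ be the laws of the output for $u$ and $\tilde u$.

\begin{definition}[Accurate and stable sampler]
A sampler is $\eta$-accurate if $W_2(\pi,\mathrm{Law}(\x(1)))\le\eta\sqrt N$ for every admissible field. It is $\Lambda$-stable if $W_2(\tilde\pi,\pi)\le\Lambda\delta$ whenever $u,\tilde u$ are admissible and $\sup_{\x,t}\|\tilde u_t(\x)-u_t(\x)\|\le\delta$.
\end{definition}

By Gr\"onwall's inequality, the exact flow is $(e-1)$-stable. Our objective is to estimate $\Lambda^\star(M,K,N)$, the infimum of all $\Lambda$ for which some $\frac1{100}$-accurate $K$-query sampler is $\Lambda$-stable. An accuracy requirement is needed, because a sampler that ignores the field is perfectly stable.

\section{Stable Graph Signal Samplers}\label{sec:upper}

Both samplers take $T\ge2M$ steps of size $h=1/T$, at times $t_k=kh$. Step $k$ applies $I$ fixed-point iterations to the implicit Euler equation:
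\begin{equation}\label{eq:sampler}
\begin{aligned}
\z^0&=\Pi_R(\x_k+\varsigma\bxi_k),\\
\z^{i+1}&=\z^0+h\,u_{t_{k+1}}(\z^i),\qquad 0\le i<I,\\
\x_{k+1}&=\z^I+\varsigma\bxi_k'.
\end{aligned}
\end{equation}
Here $\Pi_R$ projects onto the ball of radius $R$ about the origin, and $\bxi_k,\bxi_k'$ are independent $\mc N(\mb 0,\mb I)$ vectors. The sampler makes $K=TI$ queries, and its output law is permutation equivariant.

Let $\Delta$ be the largest value of $\|\tilde u_t(\z)-u_t(\z)\|_{L^2}$ over the $K$ queries $(\z,t)$ of the nominal run. Then $\Delta\le\delta$. Under \eqref{eq:vf}, $\Delta$ is also at most $\Gamma\varepsilon+\mc O(\varepsilon^2)$ times the largest root-mean-square norm of $g$ at these queries.

\subsection{Stability at Every Graph Size}

The choice $I=2$, $\varsigma=0$, $R=\infty$ is the extragradient method of Korpelevich \cite{korp}. Its analysis uses standard estimates.

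\begin{proposition}[Stability of the extragradient sampler]\label{prop:eg}
For admissible fields, the extragradient sampler satisfies $W_2(\tilde\pi,\pi)\le19\,e^{3M^2/T}\Delta$. It is $(25M/T)$-accurate.
\end{proposition}

\noindent\textit{Proof.} See Appendix~\ref{app:eg}.

\subsection{Stability via Dithering}

More iterations bring \eqref{eq:sampler} uniformly close to the implicit step. That alone gives a stability bound with an additive error, which is useless as $\varepsilon\to0$. Noise on both sides of the step converts the additive error into a multiplicative one. We define the \emph{dithered sampler} by
\begin{equation}\label{eq:par}
\varsigma=T^{-2},\quad R=3T^4\sqrt N,\quad I=\lceil\log_2(4T^7\sqrt N)\rceil.
\end{equation}

\begin{theorem}[Stability of the dithered sampler]\label{thm:upper}
If $u$ and $\tilde u$ are $(M,m)$-regular, the dithered sampler satisfies
\begin{equation}\label{eq:upper}
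W_2(\tilde\pi,\pi)\le7\,e^{m+m^2/T}\Delta.
\end{equation}
On admissible fields it is $32$-stable and $(25M/T)$-accurate.
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:dither}.

The exponent in \eqref{eq:upper} involves only the one-sided constant, and the parameters \eqref{eq:par} do not depend on the perturbation.

The gain over the Euler sampler appears on graphs of modest size. Let $N\ge3M^2$, let $u$ rotate one coordinate plane at angular speed $M$, and let $\tilde u-u$ be a constant vector of norm $\delta\le1$ in that plane. Both fields are admissible. Their Euler outputs differ by a fixed vector of norm $\delta|(1+\ii M/K)^K-1|/M$. For $K\ge M$ this is at least $\delta(e^{M^2/(4K)}-1)/M$.

\section{Limits of Black-Box Samplers}\label{sec:lower}

We now show that no sampler can achieve the guarantee of Theorem~\ref{thm:upper} with a budget that is subquadratic in $M$ and independent of $N$. The GNNs in the next statement have unrestricted size and use the saturating rectifier
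\begin{equation}\label{eq:sigma}
\sigma(z)=z_+-\tfrac12(z-1)_+^2+\tfrac12(z-2)_+^2 .
\end{equation}

\begin{theorem}[Instability of black-box samplers]\label{thm:lower}
Let $M\le K\le M^2/40000$. There is $N_0=N_0(M,K)$ such that the following holds for $N\ge N_0$. Let $\bS,\tilde\bS$ be entrywise nonnegative GSOs of connected graphs, whose $2N$ row sums are distinct. Take any $K$-query sampler that is $\frac1{100}$-accurate for the admissible GNN fields on these two graphs. Then there are a GNN and $\delta>0$ such that $u$ and $\tilde u$ are admissible, do not depend on time, satisfy $\sup_\x\|\tilde u(\x)-u(\x)\|\le\delta$, and yet
\begin{equation}\label{eq:lower}
W_2(\tilde\pi,\pi)\ge\frac{\delta}{400}\exp\Big(\frac{M^2}{10^5K}\Big).
\end{equation}
\end{theorem}

\noindent\textit{Proof.} See Appendices~\ref{app:poly}--\ref{app:final}.

For example, $\bS$ can be a star with distinct positive edge weights, and $\tilde\bS=(1+\varepsilon)\bS$ for any small $\varepsilon>0$. The laws generated by the two exact flows are within $(e-1)\delta$ of each other.

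The proof rests on the following picture. Suppose that the field rotates a plane with a different frequency $\zeta_k$ at each query. A sampler that forms linear combinations then responds to a push in that plane with a polynomial of degree at most one in each $\zeta_k$. Accuracy prescribes this polynomial when all frequencies agree, which forces it to be exponentially large when they do not.

A general sampler has three ways to escape. It can process the plane separately, which we prevent by hiding it among $N$ dimensions behind Gaussian matrices. It can query two very close points and so use one frequency twice, as implicit solvers do. We therefore let the frequencies vary on $20K$ length scales, of which $K$ queries can probe only $K$. Finally, it can behave discontinuously. We therefore never differentiate the sampler. We glue a hard field to a slightly rotated copy, so that the sampler's answers are exactly those of one copy or the other.

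\section{Implications for Sampler Design}\label{sec:impl}

Take $T=\lfloor K/2\rfloor$ in Proposition~\ref{prop:eg} and $T=\lceil2500M\rceil$ in Theorem~\ref{thm:upper}. Together with Theorem~\ref{thm:lower}, this gives the following.

\begin{corollary}[Optimal amplification]\label{cor}
There are absolute constants $c,C>0$ such that:
\begin{enumerate}[label=(\roman*)]
\item If $CM\le K\le cM^2$, then
\[
c\,e^{cM^2/K}\le\sup_N\Lambda^\star(M,K,N)\le C\,e^{CM^2/K}.
\]
\item If $K\ge CM\log(MN)$, then $\Lambda^\star(M,K,N)\le32$.
\end{enumerate}
\end{corollary}

On admissible fields, the exponent $M$ in the sampler bounds of \cite{sm} can thus be lowered to order $M^2/K$. It cannot be lowered further by any bound that holds at all graph sizes. A sampler may make idle queries, so the lower bound also rules out smaller budgets. Bounded amplification at all sizes therefore costs $\Theta(M^2)$ evaluations. For a known size with $\log N=o(M)$, dithering needs only $o(M^2)$.

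These results also bear on training. The continuous-time bound suggests penalizing only $m$, whereas \cite{sm} penalizes an upper bound on $M$. Corollary~\ref{cor} shows that $M$ still matters once $m$ is controlled, because it sets the sampling budget.

\section{Conclusion}\label{sec:concl}

For admissible fields and budgets $CM\le K\le cM^2$, we determined the best size-independent stability of black-box samplers, up to the constant in the exponent. We also showed that noise removes the exponential factor at a cost logarithmic in the graph size.

The lower bound is a worst-case statement. Its GNNs are constructed and not trained, its perturbations are extremely small, and we have not estimated $N_0$. Large graphs are unavoidable, since Corollary~\ref{cor}(ii) forces $MN_0\ge e^{cK/M}$ whenever the factor in \eqref{eq:lower} exceeds $32$. The optimal budget for a given $N$ remains open. So does the case of gradient fields, which cannot contain the rotations used here.

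\appendices

\section{Stability of the Extragradient Sampler}\label{app:eg}

We begin with two estimates that serve both samplers. First, run one step of \eqref{eq:sampler} with $u$ and with $\tilde u$, starting from the nominal $\z^0$. Since $hM\le\frac12$,
\[
\|\tilde\z^{i+1}-\z^{i+1}\|_{L^2}\le\tfrac12\|\tilde\z^i-\z^i\|_{L^2}+h\Delta,
\]
so $\|\tilde\z^I-\z^I\|_{L^2}\le2h\Delta$. Suppose that each step with $\tilde u$ multiplies $W_2$ distances by at most $\alpha\ge1$. The triangle inequality and induction over the steps give
\begin{equation}\label{eq:rec}
W_2(\tilde\pi,\pi)\le2\alpha^T\Delta .
\end{equation}
Second, the exact solution for an admissible field satisfies
\begin{equation}\label{eq:res}
\x(t_{k+1})=\x(t_k)+\mb r_k+h\,u_{t_{k+1}}(\x(t_{k+1})),
\end{equation}
where $\mb r_k=\int_{t_k}^{t_{k+1}}(\dot\x(t)-\dot\x(t_{k+1}))\,dt$. Definition~\ref{def:field} gives $\|\dot\x(t)-\dot\x(s)\|_{L^2}\le2M\sqrt N|t-s|$, so $\|\mb r_k\|_{L^2}\le Mh^2\sqrt N$. We write $e_k=\|\x_k-\x(t_k)\|_{L^2}$.

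\begin{proof}[Proof of Proposition~\ref{prop:eg}]
Apply a step to two points. Let $\bd$, $\bd_1$ and $\bd+\mb p$ be the differences of their iterates $\z^0$, $\z^1$ and $\z^2$. Then $\|\bd_1-\bd\|\le hM\|\bd\|$, $\|\bd_1\|\le\frac32\|\bd\|$, $\|\mb p\|\le hM\|\bd_1\|$ and $\langle\mb p,\bd_1\rangle\le h\|\bd_1\|^2$. Hence
\[
\|\bd+\mb p\|^2\le\big(1+\tfrac92h+\tfrac{21}4h^2M^2\big)\|\bd\|^2,
\]
and \eqref{eq:rec} yields the stability bound.

For accuracy, put $\x^*=\x(t_{k+1})$, $\mb v=u_{t_{k+1}}(\x^*)$, $w(\z)=u_{t_{k+1}}(\x^*+\z)-\mb v$, and now $\bd=\x_k-\x(t_k)-\mb r_k$. By \eqref{eq:res},
\[
\z^0-\x^*=\bd-h\mb v,\qquad \z^{i+1}-\x^*=\bd+hw(\z^i-\x^*).
\]
So $\z^2-\x^*$ is within $M^2h^3\|\mb v\|$ of $\bd_2=\bd+hw(\bd_1)$, where $\bd_1=\bd+hw(\bd)$. Expanding the squares shows that $\|\bd_2\|^2$ equals
\[
\|\bd\|^2+2h\langle w(\bd_1),\bd_1\rangle+\|\bd_2-\bd_1\|^2-\|\bd_1-\bd\|^2 .
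\]
Since $w(\mb 0)=\mb 0$ and $\|\bd_2-\bd_1\|\le hM\|\bd_1-\bd\|$, this is at most $(1+\frac92h)\|\bd\|^2$. Therefore $e_{k+1}\le e^{9h/4}(e_k+\frac32Mh^2\sqrt N)$, and $e_T\le15Mh\sqrt N$.
\end{proof}

\section{Stability of the Dithered Sampler}\label{app:dither}

\begin{lemma}[Dithering]\label{lem:dither}
Let $F:\R^N\to\R^N$ be $L$-Lipschitz, and let $G$ be continuous with $\|G-F\|\le\beta\varsigma$ everywhere. The Markov kernel $\x\mapsto\mathrm{Law}(G(\x+\varsigma\bxi)+\varsigma\bxi')$ multiplies $W_2$ distances by at most $e^{\beta^2/2}(L+\beta)$.
\end{lemma}

\begin{proof}
Rescale so that $\varsigma=1$. It suffices to compare point masses at $\x$ and $\x+\mb v$, and then integrate over an optimal coupling. For $s\in[0,1]$, set $\y=\x+s\mb v+\bxi$, $\mb e=G(\y)-F(\y)$ and $\z_s=G(\y)+\bxi'$. For $\phi\in C_c^\infty(\R^N)$, let $\bar\phi=\E\phi(\cdot+\bxi')$. Then
\[
\E\phi(\z_s)=\E\bar\phi(F(\y))+\E[\bar\phi(G(\y))-\bar\phi(F(\y))].
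\]
Differentiate the first term by the chain rule, which applies because $F$ is differentiable almost everywhere and Lipschitz. Differentiate the second through the Gaussian density of $\y$. This gives
\begin{multline*}
\tfrac{d}{ds}\E\phi(\z_s)=\E\langle\nabla\bar\phi(G(\y)-\mb e),DF(\y)\mb v\rangle\\
+\int_0^1\E\big[\langle\bxi,\mb v\rangle\langle\nabla\bar\phi(G(\y)-r\mb e),\mb e\rangle\big]dr.
\end{multline*}
Let $\lambda_r=\exp(-r\langle\mb e,\bxi'\rangle-r^2\|\mb e\|^2/2)$. A Gaussian change of measure gives $\nabla\bar\phi(G(\y)-r\mb e)=\E[\lambda_r\nabla\phi(\z_s)\mid\bxi]$, and $\E[\lambda_r^2\mid\bxi]\le e^{\beta^2}$. The derivative is therefore $\E\langle\nabla\phi(\z_s),\mb w_s\rangle$, where
\[
\mb w_s=\lambda_1DF(\y)\mb v+\langle\bxi,\mb v\rangle\,\mb e\int_0^1\lambda_r\,dr
\]
satisfies $\|\mb w_s\|_{L^2}\le e^{\beta^2/2}(L+\beta)\|\mb v\|$. So the laws of $\z_s$ solve the continuity equation with velocity $\E[\mb w_s\mid\z_s]$. The $W_2$ length of a narrowly continuous solution is at most the time integral of the $L^2$ norm of its velocity \cite[Thm.~8.3.1]{ags}. The claim follows.
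\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For either field, let $\mc J(\y)$ be the fixed point of the $\frac12$-contraction $\z\mapsto\y+hu_{t_{k+1}}(\z)$. The one-sided condition makes $\mc J$ Lipschitz with constant $L=(1-hm)^{-1}\le e^{hm+h^2m^2}$. By \eqref{eq:par},
\[
\|\z^I-\mc J(\z^0)\|\le2^{1-I}h\|u_{t_{k+1}}(\z^0)\|\le2^{-I}(\sqrt N+R)\le h\varsigma .
\]
Apply Lemma~\ref{lem:dither} with $F=\mc J\circ\Pi_R$ and $\beta=h$. We may take $\alpha=e^{h+h^2/2}L$ in \eqref{eq:rec}. This proves \eqref{eq:upper}, because $2e^{5/4}<7$. For $m=1$ the factor is at most $7e^{3/2}<32$.

For an admissible field, Gr\"onwall's inequality gives $\|\x(t)\|\le e(\|\x_0\|+M\sqrt N)$. Using $(r-R)_+\le r^2/(4R)$ and $\E\|\x_0\|^4\le3N^2$, we obtain
\[
\|\Pi_R\x(t)-\x(t)\|_{L^2}\le41M^2N/(4R)\le h^2\sqrt N .
\]
By \eqref{eq:res}, $\x(t_{k+1})=\mc J(\x(t_k)+\mb r_k)$. The projection, the two noise vectors and the iteration error each contribute at most $h^2\sqrt N$. Hence $e_{k+1}\le L(e_k+(M+4)h^2\sqrt N)$, and $e_T\le e^{3/2}(M+4)h\sqrt N\le25Mh\sqrt N$.
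\end{proof}

\section{Growth of Accurate Response Polynomials}\label{app:poly}

The remaining appendices prove Theorem~\ref{thm:lower}. Their notation is independent of Appendices~\ref{app:eg} and~\ref{app:dither}, and $c$ now denotes an index. Set
\[
\mu=\frac M2,\quad d=\Big\lfloor\frac{\mu^2}{10^4K}\Big\rfloor,\quad D=100K^2,\quad J=20K.
\]
The hypotheses give $d\ge1$ and $30d\le\mu$. Let $\varphi(\omega)=\int_0^1e^{\ii\omega t}dt$. Let $\mc Q$ be the space of complex polynomials of degree at most $K$ in $\zeta_1,\dots,\zeta_D$. For $p\in\mc Q$, write $\mathsf d(p)(\omega)=p(\omega,\dots,\omega)$.

\begin{lemma}[Response polynomials]\label{lem:poly}
There are a finitely supported probability measure $\nu$ on $[-\mu,\mu]$, a finite-dimensional Euclidean space $\mc Z$, skew-symmetric operators $\mb Z_1,\dots,\mb Z_D$ on $\mc Z$ of norm at most $\mu$, and a linear map $\mathsf t:\mc Q\to\mc Z$ with $\|\mathsf t(1)\|=1$, such that:
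\begin{enumerate}[label=(\roman*)]
\item If $\deg p<K$ and $p$ does not involve $\zeta_c$, then $\mathsf t(\ii\zeta_cp)=\mb Z_c\mathsf t(p)$.
\item If $p$ involves at most $K$ variables and $\|\mathsf d(p)-\varphi\|_{L^2(\nu)}\le\frac18$, then $\|\mathsf t(p)\|\ge2^d/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a real polynomial $Q$ of degree at most $d$, Bernstein's inequality on $[-30d,30d]$ reads $|Q'(\omega)|\le d\|Q\|_\infty/\sqrt{900d^2-\omega^2}$. Hence $|Q(0)-Q(2\pi)|\le\frac14\|Q\|_\infty$. By the Hahn--Banach and Carath\'eodory theorems, this functional is a finite combination of point evaluations in the interval, with total absolute weight at most $\frac14$. The representation extends to complex $Q$. Let $\nu_1$ be the probability measure proportional to the absolute weights, and let $\nu=\frac13(\delta_0+\delta_{2\pi}+\nu_1)$. Since $\varphi(0)=1$, $\varphi(2\pi)=0$ and $|\varphi|\le1$, the error $E=Q-\varphi$ satisfies
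\[
1\le|E(0)|+|E(2\pi)|+\tfrac14(1+\|E\|_{L^1(\nu_1)}).
\]
Consequently,
\begin{equation}\label{eq:far}
\|Q-\varphi\|_{L^2(\nu)}\ge\tfrac14\quad\text{whenever }\deg Q\le d.
\end{equation}

Write $p=p'+p''$, where $p'$ collects the monomials with no repeated variable. Let $\mc Z$ be the orthogonal sum of the complex $L^2$ spaces of the uniform probability measures on $\{\pm\mu\}^D$ and on the grid $\{0,\mu/K,\dots,\mu\}^D$, viewed as a real space. Let $\mb Z_c$ be multiplication by $\ii\zeta_c$, and set $\mathsf t(p)=(p',Ap'')$. No nonzero element of $\mc Q$ vanishes on the grid. We can therefore choose the number $A$ so large that $\|\mathsf d(p'')\|_{L^2(\nu)}\le2^{-d}\|\mathsf t(p)\|$ for all $p$. Multiplication by a variable absent from $p$ respects the splitting, which proves (i).

For (ii), use Parseval's identity on $\{\pm\mu\}^D$ and the Cauchy--Schwarz inequality. For $l>d$ and $|\omega|\le30d$, the term of degree $l$ in $\mathsf d(p')$ has modulus at most $\|\mathsf t(p)\|$ times
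\[
\binom Kl^{1/2}\Big(\frac{30d}\mu\Big)^l\le\Big(\frac{900\,e\,dK}{\mu^2}\Big)^{l/2}\le2^{-l}.
\]
So $\mathsf d(p)$ is within $2^{1-d}\|\mathsf t(p)\|$ of a polynomial of degree at most $d$ in $L^2(\nu)$. Now \eqref{eq:far} gives (ii).
\end{proof}

\section{Construction of the Hard Fields}\label{app:field}

We divide all signals and fields by $\sqrt N$. The seed becomes $\mc N(\mb 0,\mb I/N)$, and the speed bound becomes one.

\noindent\textbf{Core space.} Let $\mc X=L^2(\nu;\mathbb C)$. For each \emph{scale} $j\le J$, let $\mc Y_j$ be a copy of $\mc Q$ with orthonormal monomials, and let $\mc Z_j$ be a copy of $\mc Z$, with operators $\mb Z_{jc}$. Identify
\[
\R^n=\mc X\oplus\bigoplus_{j=1}^J(\mc Y_j\oplus\mc Z_j).
\]
The dimension $n$ depends only on $M$ and $K$. Operators on a block are extended by zero, and $\mb P_j$ is the projection onto $\mc Z_j$. Let $\mb X$ be multiplication by $\ii\omega$ on $\mc X$.

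Given $\alpha_j\in(0,1)$, the \emph{record} of $p$ is $\mathsf r_j(p)=\alpha_j\,p(\alpha_j\zeta)\in\mc Y_j$. Let $\mb Y_{jc}$ multiply an element of $\mc Y_j$ by $\ii\alpha_j\zeta_c$ and discard the terms of degree $K+1$. Then $\|\mb Y_{jc}\|\le\alpha_j$, and for $\deg p<K$,
\begin{equation}\label{eq:shift}
\mb X\,\mathsf d(p)=\mathsf d(\ii\zeta_cp),\qquad \mb Y_{jc}\mathsf r_j(p)=\mathsf r_j(\ii\zeta_cp).
\end{equation}
Define $\mb H_j:\mc Y_j\to\mc Z_j$ by $\mb H_j\mathsf r_j(p)=\mathsf t(p)$, and set
\[
\mb B_j=\mb H_j-\mb H_j^\top,\qquad \mb C_{jc}=[\mb B_j,\mb Y_{jc}+\mb Z_{jc}],
\]
where the bracket is the commutator. On $\mc Y_j$ we have $\mb C_{jc}=\mb H_j\mb Y_{jc}-\mb Z_{jc}\mb H_j$. So Lemma~\ref{lem:poly}(i) gives
\begin{equation}\label{eq:comm}
\mb C_{jc}\mathsf r_j(p)=\mb 0\quad\text{if $\deg p<K$ and $p$ is free of $\zeta_c$}.
\end{equation}

\noindent\textbf{Constants.} We choose positive constants in the order
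\[
\ell_1,\alpha_1,\rho_1,\ \dots,\ \ell_J,\alpha_J,\rho_J,\ \tau,\ s,\ N_0 .
\]
Starting from $\rho_0=1$, put $\ell_j=\rho_{j-1}/D$. Take $\alpha_j$ small enough for Lemma~\ref{lem:adm} below, and then take $\rho_j$ with
\begin{equation}\label{eq:rho}
\rho_j\le\ell_j/D,\qquad 2K\rho_j\max_c\|\mb C_{jc}\|\le1 .
\end{equation}
Next, $\tau$ and $s$ are taken sufficiently small and $N_0$ sufficiently large. The constant in $\mc O(\alpha_j)$, $\mc O(\tau)$, $\mc O(s)$ or $\mc O(s^2)$ depends only on $M$, $K$ and the earlier members of the list. Terms $o(1)$ vanish as $N\to\infty$, uniformly over samplers.

\noindent\textbf{Random slabs.} All of the following draws are independent. For each scale, draw $\mb a_j$ uniformly from the sphere of radius $\sqrt n$ in $\R^n$, and $o_j$ uniformly from $[0,1)$. The \emph{slab} of $\y\in\R^n$ is the integer part of $\langle\mb a_j,\y\rangle/\ell_j+o_j$. Let $f$ be the fractional part. Give each slab a uniform \emph{label} in $\{1,\dots,D\}$. Set
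\[
\psi_{jc}(\y)=\min\{1,Df,D(1-f)\}
\]
if the slab of $\y$ has label $c$, and $\psi_{jc}(\y)=0$ otherwise. These functions are $(D\sqrt n/\ell_j)$-Lipschitz. We say that $\y$ is \emph{on a plateau} of scale $j$ if one of them equals one.

\noindent\textbf{The field.} Draw $\U\in\R^{N\times n}$ and $\mb A_{jc}\in\R^{N\times N}$ with independent $\mc N(0,1/N)$ entries. Fix a piecewise linear $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,16]$, vanishes on $[R^2-1,\infty)$ for some $R=R(M)$, and satisfies $r|\chi'(r)|\le1/(10M)$. It exists because $\int^\infty dr/r$ diverges. With $\y=\U^\top\x$, define
\begin{align}
v(\x)&=\U\mb b+\chi(\|\x\|^2)\Big[\U w(\y)+\tau\sum_{j,c}\psi_{jc}(\y)\mb A_{jc}\x\Big],\label{eq:v}\\
w(\y)&=\mb X\y+\sum_{j,c}\psi_{jc}(\y)\Big[\mb Y_{jc}+\chi\Big(\tfrac{\|\mb P_j\y\|^2}{\tau^2}\Big)\mb Z_{jc}\Big]\y,\nonumber
\end{align}
where $\mb b=\frac12(\mathsf d(1)+\sum_j\mathsf r_j(1))$. Its dominant part is
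\[
v^0(\x)=\tfrac12\U\mathsf d(1)+\chi(\|\x\|^2)\U\mb X\U^\top\x .
\]
Call the draw \emph{tame} if $\|\U^\top\U-\mb I\|\le N^{-1/4}$ and all $\|\mb A_{jc}\|\le3$. This has probability $1-o(1)$, by Chebyshev's inequality and the fact that $\|\mb A_{jc}\|\to2$ in probability. For large $N$ it implies $\|\U\|\le1.1$.

Call a Lipschitz field \emph{$\theta$-close} if it is everywhere within $10^{-3}/M$ of $v^0$, and its Jacobian is almost everywhere within $\theta$ of a skew-symmetric matrix of norm at most $2M/3$.

\begin{lemma}[Admissibility]\label{lem:adm}
For tame draws, $v$ is $\frac12$-close. Every $1$-close field is admissible. With probability $1-o(1)$ over the seed, its exact endpoint satisfies $\|\x(1)\|\le1.9$, and the $\mc X$-component of $\U^\top\x(1)$ is within $0.003$ of $\varphi/2$.
\end{lemma}

\begin{proof}
On $\|\x\|\le R$, the terms containing $\mb Y_{jc}$ or $\mathsf r_j(1)$ have size and Lipschitz constant $\mc O(\alpha_j)$. For those containing $\mb A_{jc}$, both are $\mc O(\tau)$. The terms containing $\mb Z_{jc}$ have size $\mc O(\tau)$ because of the inner cutoff, so differentiating their factor $\psi_{jc}$ contributes $\mc O(\tau)$. Differentiating the inner cutoffs contributes to the Jacobian of $w$ a block diagonal matrix of norm at most $2\mu/(10M)=0.1$. The bracket in \eqref{eq:v} has norm at most $M\|\x\|$, so differentiating the outer cutoff contributes at most $0.2$. What remains is $\chi\,\U\mb W\U^\top$, where $\mb W$ is block diagonal, skew-symmetric and of norm at most $\mu$. So $v$ is $\frac12$-close for small $\alpha_j$ and $\tau$. The same holds for $v^0$.

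A $1$-close field is $(M,1)$-regular. By Gr\"onwall's inequality, its trajectory stays within $0.002/M$ of that of $v^0$, so the velocities differ by at most $0.003$. Now consider $v^0$. While $\|\x\|\le4$, we have $\dot\y=\U^\top\U(\frac12\mathsf d(1)+\mb X\y)$. As $N\to\infty$, $\U^\top\U\to\mb I$, and $\U^\top\x_0\to\mb 0$ and $\|\x_0\|\to1$ in probability, uniformly over tame draws. Hence $\y(t)$ converges uniformly to the element $\omega\mapsto\frac12\int_0^te^{\ii\omega r}dr$ of $\mc X$. The speed converges to $\frac12$, and $\|\x(t)\|\le\frac32+o(1)$. This gives the claims about the endpoint. The fields are bounded uniformly in $N$, so the mean squared speed is below one for large $N$.
\end{proof}

\section{Behavior of a Sampler on the Hard Fields}\label{app:run}

Fix a sampler and the GSO given to it, and run it on $v$. A query with $\|\x\|>R$ returns $\U\mb b=v(\mb 0)$, so in this appendix we replace it by $\mb 0$. After adding idle queries, there are exactly $K$ queries $\x_1,\dots,\x_K$. Let $\x_{K+1}$ be the output, and let $\y_k=\U^\top\x_k$. Probabilities are over both the field and the run.

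The run \emph{touches} scale $j$ if $\min_{l<k}\|\y_k-\y_l\|\in(\rho_j,\rho_{j-1}]$ for some $k\le K$. These intervals are disjoint, so a run touches at most $K$ scales. The run is \emph{clean} at scale $j$ if $\y_1,\dots,\y_K$ are on plateaus, and each of them either has a new label or is within $\rho_j$ of an earlier one with the same label.

\begin{lemma}[Untouched scales]\label{lem:clean}
For each $j$, the probability that the run neither touches scale $j$ nor is clean at it is at most $0.03$.
\end{lemma}

\begin{proof}
Condition on everything except $\mb a_j$, $o_j$ and the labels of scale $j$. The labels $\hat c_1,\hat c_2,\dots$ of the successive new slabs met by the run, completed by fresh draws, are independent, uniform, and independent of $(\mb a_j,o_j)$.

Define an ideal run that ignores $(\mb a_j,o_j)$. A query whose $\y$ is within $\rho_j$ of an earlier one takes the label of the nearest such query. Any other query takes the next unused $\hat c_i$. The answer is \eqref{eq:v}, with $\psi_{jc}$ replaced by the indicator of that label.

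The ideal queries are independent of $(\mb a_j,o_j)$. Each misses the plateaus with probability $2/D$. Two at distance at most $\rho_j$ lie in different slabs with probability at most $\rho_j/\ell_j\le1/D$. Two at distance above $\rho_{j-1}$ share a slab with probability at most $\ell_j/\rho_{j-1}=1/D$, since a coordinate of $\mb a_j$ has density at most $1/\sqrt{2\pi}$. Two of $\hat c_1,\dots,\hat c_K$ coincide with probability at most $K^2/(2D)$. These events have total probability at most $3K^2/D=0.03$.

Suppose that none occurs and that the true run does not touch scale $j$. If the two runs agree before query $k$, they have the same $\y_k$. Either it is within $\rho_j$ of an earlier query and shares its slab, or it is farther than $\rho_{j-1}$ from all of them and lies in a new slab. In both cases the answers agree. By induction the runs coincide, and the true run is clean.
\end{proof}

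Fix $j$, and let $c_k$ be the label of $\y_k$ at this scale. Let $\mc V$ be the sum of the blocks of all other scales. Define the subspace
\[
\mc K_k=\{\mathsf d(p)+\mathsf r_j(p)\}\oplus\mc V,
\]
where $p$ ranges over the polynomials of degree at most $k$ in $\zeta_{c_1},\dots,\zeta_{c_k}$. Then $\mb b\in\mc K_0$ and $\mc K_k\perp\mc Z_j$. The operator $\mb T_c=\mb X+\mb Y_{jc}+\mb Z_{jc}$ has norm at most $\mu$, and \eqref{eq:shift} gives $\mb T_{c_k}\mc K_{k-1}\subseteq\mc K_k$.

\begin{lemma}[Reduction to polynomials]\label{lem:span}
With probability $1-o(1)$, the bound
\begin{equation}\label{eq:span}
\operatorname{dist}(\y_k,\mc K_{k-1})\le s^2\|\x_k\|
\end{equation}
holds for every $k\le K+1$ such that $\y_1,\dots,\y_{k-1}$ are on plateaus of scale $j$.
\end{lemma}

\begin{proof}
Condition on the seed, the sampler's random numbers, all slab data, and the matrices $\mb A_{ic}$ with $i\ne j$. By Gram--Schmidt, choose orthonormal $\q_1,\dots,\q_{K+1}$ such that $\q_k$ is a function of $\x_1,\dots,\x_k$ and $\x_k\in\operatorname{span}(\q_1,\dots,\q_k)$. The vector $\q_k$ is determined by $\U$ and the products $\mb A_{jc}\q_l$ with $l<k$. By rotation invariance, the products $\mb A_{jc}\q_l$, for $c\le D$ and $l\le K$, are therefore independent $\mc N(\mb 0,\mb I/N)$ vectors, independent of $\U$. Append them to $\U$ as columns, indexed by new basis vectors $\mb e_{cl}$. The resulting $N\times(n+DK)$ matrix $\G$ has independent $\mc N(0,1/N)$ entries and determines the run.

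We reveal $\G$ gradually, starting with its restriction to $\mc K_0$. In round $k$, reveal $\G^\top\q_k$, which together with earlier rounds determines $\y_k$. Stop if $k=K+1$, if $\y_k$ is off the plateaus, or if $\|\mb P_j\y_k\|>\tau$. Otherwise reveal $\G\mb f_{c_kl}$ for all $l\le k$, where
\[
\mb f_{cl}=\tau\mb e_{cl}+\mb T_c\U^\top\q_l .
\]
In this case the bracket in \eqref{eq:v} at $\x_k$ is the sum of $\sum_{l\le k}\langle\q_l,\x_k\rangle\G\mb f_{c_kl}$, the image under $\G$ of a known vector in $\mc V$, and known multiples of $\mb A_{ic}\x_k$ with $i\ne j$. So the revealed data determine the answer, and hence $\q_{k+1}$.

Let $\mc R_k$ be the span of $\mc K_0$ and the vectors $\mb f_{cl}$ used through round $k$. Every observation is a linear functional of $\G$ chosen from the earlier observations. Given these, the component of a standard Gaussian vector orthogonal to the observed functionals is still standard Gaussian. As $\q_k\perp\q_1,\dots,\q_{k-1}$, the component of $\G^\top\q_k$ orthogonal to $\mc R_{k-1}$ is thus centered Gaussian, with mean squared norm at most $(n+DK)/N$. So with probability $1-o(1)$, we have $\|\G\|\le2$ and $\operatorname{dist}(\G^\top\q_k,\mc R_{k-1})\le N^{-1/4}$ in every round that is reached.

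On this event, let $\kappa_k=\max_{l\le k}\operatorname{dist}(\U^\top\q_l,\mc K_{l-1})$, with $\kappa_0=0$. The projection of $\G^\top\q_k$ onto $\mc R_{k-1}$ is an element of $\mc K_0$ plus a combination of at most $K^2$ distinct vectors $\mb f_{c_il}$ with $l\le i<k$. Reading off the coordinate $\mb e_{c_il}$ shows that each coefficient has modulus at most $2/\tau$. Each $\mb T_{c_i}\U^\top\q_l$ is within $\mu\kappa_{k-1}$ of $\mb T_{c_i}\mc K_{i-1}\subseteq\mc K_{k-1}$. Restricting to the first $n$ coordinates gives
\[
\kappa_k\le N^{-1/4}+(2K^2\mu/\tau)\kappa_{k-1}.
\]
Thus $\kappa_k=o(1)$, and $\operatorname{dist}(\y_k,\mc K_{k-1})\le\sqrt{K+1}\,\kappa_k\|\x_k\|$. Since queries have norm at most $R$, the rule $\|\mb P_j\y_k\|>\tau$ never stops the process for large $N$. This proves \eqref{eq:span}.
\end{proof}

\section{Exact Realization by a GNN}\label{app:gnn}

A sampler may be discontinuous, so approximating the hard fields would not suffice. Call a field \emph{elementary} if it is constant outside a ball and is a finite composition of affine maps, products and the function $z\mapsto z_+$. The field $v$ is elementary, because only finitely many slabs are relevant on $\|\x\|\le R$.

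\begin{lemma}[Realization]\label{lem:gnn}
Let $\bS,\tilde\bS$ be as in Theorem~\ref{thm:lower}. For any two elementary fields, there is a GNN with activation \eqref{eq:sigma} and $\mb{emb}(t)=1$ that computes the first on $\bS$ and the second on $\tilde\bS$.
\end{lemma}

\begin{proof}
The constant channel supplies biases, since $\sigma(1)=1$. The activation equals $z_+$ on $(-\infty,1]$ and is quadratic on $[1,2]$. After rescaling, layers that use only the tap $p=0$ therefore compute affine maps, positive parts, squares and hence products of bounded features exactly.

Let $r$ exceed the radii of both balls, taken about the origin. The first layer computes $\bar x_i=2r\sigma((x_i+r)/(2r))-r$. This equals $x_i$ if $|x_i|\le r$, and has modulus in $[r,2r]$ otherwise. So $\bar\x$ is bounded, and each field takes the same value at $\bar\x$ as at $\x$.

Shifting the constant channel gives each node its row sum. Piecewise linear functions of it indicate the index of the node and which of the two graphs is in use. Form $N$ channels, the $i$th equal to $\bar x_i$ at node $i$ and zero elsewhere. Apply the filter $(\mb I+\bS)^{N-1}$, whose entries are positive for both graphs. Using its indicators, each node multiplies each channel by the reciprocal of the relevant entry, and so recovers all of $\bar\x$. It then evaluates its own coordinate of the appropriate field.
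\end{proof}

\section{Instability of Black-Box Samplers}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{A good scale.} Consider the runs on $v$ of the sampler given $\bS$ and of the sampler given $\tilde\bS$. Each touches at most $K$ of the $J=20K$ scales. Fix a scale $j$ for which the two probabilities of touching it sum to at most $0.1$.

For tame draws, $v$ is an admissible GNN field on either graph, by Lemmas~\ref{lem:adm} and~\ref{lem:gnn}. By accuracy and Markov's inequality, the output can be coupled with an exact endpoint so that they are within $1/20$ with probability at least $0.96$. Hence, with probability at least $0.96-o(1)$,
\begin{equation}\label{eq:acc}
\|\x_{K+1}\|\le2,\qquad\|(\y_{K+1})_{\mc X}-\varphi/2\|\le0.058 .
\end{equation}
Call a run \emph{successful} if the draw is tame, the run is clean at scale $j$, and \eqref{eq:span} and \eqref{eq:acc} hold. By Lemmas~\ref{lem:clean} and~\ref{lem:span}, the two probabilities of success sum to at least $2-0.1-0.06-0.08-o(1)>\frac32$.\vspace{2pt}

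\noindent\textbf{A rotated copy.} Let $\mb O=\exp(s\mb B_j)$, an orthogonal matrix. Build $v'$ as in \eqref{eq:v}, with $\U$ replaced by $\U\mb O$ and every $\mb a_i$ by $\mb O^\top\mb a_i$. The new data have the same joint law as the old, and are tame exactly when the old are. The factors $\psi_{ic}$ are unchanged as functions of $\x$. For tame draws, $\sup\|v'-v\|=\mc O(s)$.

Suppose that $\|\mb P_j\y\|\le2\tau$ and that $\y$ has label $c$ at scale $j$. For small $s$ and $\|\x\|\le R$, the inner cutoff of scale $j$ equals one in both fields. Since $\mb O$ moves only $\mc Y_j\oplus\mc Z_j$,
\begin{multline}\label{eq:diff}
v'(\x)-v(\x)=s\U\big[\mb B_j\mb b+\chi(\|\x\|^2)\psi_{jc}(\y)\mb C_{jc}\y\big]\\+\mc O(s^2).
\end{multline}
This also holds wherever $\chi(\|\x\|^2)=0$. Note that $\|\mb B_j\mb b\|=\frac12\|\mathsf t(1)\|=\frac12$.\vspace{2pt}

\noindent\textbf{Gluing.} Let $\chi_0(r)=\min\{1,(4-r)_+/3\}$, and define
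\begin{align*}
\gamma_0(\y)&=\chi_0(\|\mb P_j\y\|^2/\tau^2)\sum_c\psi_{jc}(\y)\chi_0(\|\mb C_{jc}\y\|^2),\\
\gamma(\x)&=\max\big\{\gamma_0(\y),\min\{1,(\|\x\|^2-R^2+1)_+\}\big\},\\
\hat v&=\gamma v+(1-\gamma)v'.
\end{align*}
Assume that the draw is tame. Wherever $\gamma>0$, \eqref{eq:diff} applies and its bracket has norm at most $\frac52$. Thus, for small $s$,
\begin{equation}\label{eq:small}
\sup\|\hat v-v'\|\le3s .
\end{equation}
The Lipschitz constant of $\gamma$ is bounded independently of $s$ and $N$. So the Jacobian of $\hat v$ is a convex combination of those of $v$ and $v'$, up to $\mc O(s)$. Both of these fields are $\frac12$-close, with the same $v^0$. Hence $\hat v$ is $1$-close. So $\hat v$ and $v'$ are admissible, and both are elementary.

Next, a successful run on $v$ is also the run on $\hat v$ with the same seed and random numbers. It suffices to show that $\gamma=1$ at every query. This is clear for $\|\x\|>R$. Otherwise, let $\y_k$ have label $c$, and let $\y_l$ be the first query with that label. Cleanliness gives $\psi_{jc}(\y_k)=1$ and $\|\y_k-\y_l\|\le K\rho_j$. By \eqref{eq:comm}, $\mb C_{jc}$ vanishes on $\mc K_{l-1}$. So \eqref{eq:rho} and \eqref{eq:span} give, for small $s$,
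\[
\|\mb C_{jc}\y_k\|\le\|\mb C_{jc}\|(K\rho_j+s^2R)\le1,\quad\|\mb P_j\y_k\|\le s^2R\le\tau .
\]
Therefore $\gamma_0(\y_k)=1$.\vspace{2pt}

\noindent\textbf{Separating the outputs.} Consider the function
\[
\Xi(\x)=\|\mb P_j\mb O^\top\U^\top\x\|,
\]
which is $1.1$-Lipschitz for tame draws. In a successful run on $v'$, \eqref{eq:span} and \eqref{eq:acc} hold with $\U\mb O$ in place of $\U$. Since $\mc K_K\perp\mc Z_j$, the output satisfies
\begin{equation}\label{eq:low}
\Xi\le2s^2 .
\end{equation}
In a successful run on $v$, the vector $\y_{K+1}$ is within $2s^2$ of some $\bar\y\in\mc K_K$. Let $p$ be the polynomial of $\bar\y$, which involves at most $K$ variables. By \eqref{eq:acc}, $\|\mathsf d(2p)-\varphi\|_{L^2(\nu)}\le\frac18$ for small $s$. Lemma~\ref{lem:poly}(ii) gives $\|\mathsf t(p)\|\ge2^d/32$. Moreover,
\[
\mb P_j\mb O^\top\bar\y=-s\mb H_j\bar\y+\mc O(s^2)=-s\,\mathsf t(p)+\mc O(s^2).
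\]
So for small $s$ the output, which is also the output on $\hat v$, satisfies
\begin{equation}\label{eq:high}
\Xi\ge2^ds/40+2s^2 .
\end{equation}

Give the sampler $\bS$ when it runs on $v'$, and $\tilde\bS$ when it runs on $\hat v$. By averaging, there is a tame draw for which the conditional probabilities of \eqref{eq:low} and \eqref{eq:high} sum to more than $\frac32$. Fix that draw. Under any coupling of the two outputs, both inequalities hold with probability at least $\frac12$, and the outputs are then at distance at least $2^ds/44$. Therefore
\[
W_2(\tilde\pi,\pi)\ge\frac{2^ds}{44\sqrt2}\ge\frac{2^d}{200}\cdot3s .
\]
Undo the normalization, and use Lemma~\ref{lem:gnn} to realize $v'$ on $\bS$ and $\hat v$ on $\tilde\bS$ with one GNN. By \eqref{eq:small} we may take $\delta=3s\sqrt N$. Since $d\ge M^2/(40000K)-1$, this proves \eqref{eq:lower}.
\end{proof}

\end{document}
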